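# The Best Accuracy of Concurrent Learning Adaptive Observers With Linear Fast Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concurrent learning adaptive extended observer (CL-AEO) of Ran and Xie identifies the drift of an $n$th-order plant up to an error $O(\varepsilon)$, where $\varepsilon$ is the time scale of its $n+1$ fast states. This paper determines how far the exponent of $\varepsilon$ can be raised for smooth plants and inputs. We consider observers in which an $N$-state linear filter, with poles proportional to $1/\varepsilon$, supplies the recorded points through an arbitrary consistent readout. In the worst case over plants and recording instants, the best exponent is one more than the highest order to which a stable filter with $N$ poles and at most $r=N-n-1$ zeros can match a delay. It equals $2N-n$ when $n\le3$, so the three fast states used for a second-order plant can give an error $O(\varepsilon^4)$, and no better. For plants of high order, stability imposes a much stronger limit. When $\ln n\ll r\ll n$, we prove that the best exponent is asymptotic to $\pi\sqrt{rn/(2\ln(n/r))}$.

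## I. Introduction

Concurrent learning (CL) replaces persistence of excitation by a rank condition on recorded data [2]. An error in a recorded point affects the estimate for as long as the point is kept, so the accuracy depends on how the record is produced. Derivative estimators [3] and integral regressions [4] have been used for this purpose, and [5] recently bounded the error caused by recording estimated states.

Ran and Xie [1] produce the record from the output by an extended high-gain observer, and use the identified model for reinforcement learning. Their analysis bounds the parameter error by $O(\varepsilon)$. Their second-order example uses $\varepsilon=10^{-3}$, hence a gain of $10^9$. It is natural to ask how much more accuracy this architecture can deliver.

The learning law makes no use of time stamps, so an accurate description of the plant a moment ago is as useful as a current one. This idea is old. Kohr [7] and Tsang and Billings [8] identified nonlinear systems with filters that approximate a delay, and Mboup, Join and Fliess [9] used a delay to improve numerical differentiation. These works give designs, but do not exclude better uses of the same filter states.

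The related approximation problem also has a history. Saff and Varga [10] gave conditions under which Padé approximants of the exponential are stable. Wanner, Hairer and Nørsett [11] determined which of them are also bounded by one on a half-plane. These results do not give the best stable order when the Padé approximant is unstable.

This paper makes two contributions.

1. For smooth plants and inputs, we find the best worst-case exponent of the parameter error among observers with a linear fast filter (Theorem 1). No nonlinear or model-dependent readout improves on the best delay filter. For $n\le3$, the exponent $1$ of [1] becomes $n+2$ with no additional fast state.
2. We prove that the best order of a stable approximation of $e^{-s}$ with $N$ poles and at most $r$ zeros is asymptotic to $\pi\sqrt{rN/(2\ln(N/r))}$ when $\ln N\ll r\ll N$ (Theorem 2). This is much larger than $r$ and much smaller than the Padé bound $r+N$. To our knowledge, even its order of magnitude is new.

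Section II formulates the problems. Section III treats the observer, and Section IV the approximation problem. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

### A. Notations and Definitions

We write $\partial=d/dt$, $x_+=\max(x,0)$ and $\Pi=\{s:\operatorname{Re}s>0\}$. The letters $c,C$ denote positive constants that may change from line to line. A real polynomial is Hurwitz if it has no zeros in $\overline\Pi$. Its coefficients then have one sign, which we take to be positive.

*Definition 1:* For $0\le r<N$, $\kappa(r,N)$ is the largest $k$ for which there are a Hurwitz polynomial $D$ of degree $N$ and a real polynomial $P$ of degree at most $r$ with

$$D(s)=P(s)e^{s}+O(s^{k+1}),\qquad s\to0. \tag{1}$$

By scaling, $e^s$ may be replaced by $e^{\tau s}$ with any $\tau>0$. Truncating $De^{-s}$ shows that $\kappa(r,N)\ge r$.

### B. Problem Statement

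As in [1], the plant is

$$y^{(n)}=W^{\rm T}\Phi(x)+g(x)u,\qquad x=[y,\dot y,\dots,y^{(n-1)}]^{\rm T}, \tag{2}$$

where $W\in\mathbb R^m$ is unknown. We take $\Phi$, $g$ and $u$ to be $C^\infty$. An *experiment* consists of $W$, an input, a solution on $[0,\infty)$, and recording instants $t_1,\dots,t_p$. A *class* is specified by $\Phi$, $g$, $p$ and positive constants $T_0<T$, $\lambda$, $K$, $K_0,K_1,\dots$. It contains all experiments with $t_j\in[T_0,T]$ and

$$\|W\|\le K,\quad \|x(t)\|\le K,\quad |u^{(i)}(t)|\le K_i,\quad \sum_{j=1}^p\Phi(x(t_j))\Phi^{\rm T}(x(t_j))\ge\lambda I.$$

An *observer with $N$ fast states* has a filter, a readout and a learning law:

$$\varepsilon\dot z=Ez+Ly+\gamma_\varepsilon(z,u),\qquad z\in\mathbb R^N, \tag{3}$$

$$(\xi(t),\xi_{n+1}(t))=\mathcal R_\varepsilon\big(t,z(t),u|_{[0,t]}\big)\in\mathbb R^n\times\mathbb R, \tag{4}$$

$$\dot{\widehat W}=\iota\,\Gamma\Phi(\xi)\big(\xi_{n+1}-\widehat W^{\rm T}\Phi(\xi)\big)+\sum_{j=1}^p\Gamma\Phi(\xi^j)\big(\xi^j_{n+1}-\widehat W^{\rm T}\Phi(\xi^j)\big),\quad t\ge T. \tag{5}$$

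Here $E$ is Hurwitz and independent of $\varepsilon$, $\gamma_\varepsilon(z,0)=0$, and $z(0)$ does not depend on the experiment. Also $\Gamma>0$, $\iota\in\{0,1\}$, and the superscript $j$ means evaluation at $t_j$. The readout may depend on the class and need not be continuous, provided that (3)–(5) have solutions.

The observer is *consistent* if $\xi(t)-x(t)\to0$ as $\varepsilon\to0$, uniformly over $t\ge T_0$ and over the class. Its *bias* is

$$\mathcal B(\varepsilon)=\sup_{\text{experiments}}\ \limsup_{t\to\infty}\|W-\widehat W(t)\|.$$

The CL-AEO, with its stack recorded in $[T_0,T]$, is the case $N=n+1$, $z_i=\varepsilon^{i-1}\widehat x_i$, $\iota=1$, with the saturated estimates as readout.

*Problem 1 (Best Accuracy):* Given $N\ge n+1$, find the largest $q$ such that every class admits a consistent observer with $N$ fast states and $\mathcal B(\varepsilon)=O(\varepsilon^q)$.

*Problem 2 (Value of Additional States):* Find the growth of this exponent with $n$ and with the number $r=N-n-1$ of additional states.

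## III. Adaptive Observation With Delayed Data

### A. Observer Design

Put $r=N-n-1$ and $q=\kappa(r,N)+1$. Choose $D,P$ as in (1) with $k=q-1$ and $D(0)=1$. The filter and readout are

$$\begin{aligned}
&D(\varepsilon\partial)\zeta=y,\\
&\xi_i=P(\varepsilon\partial)\zeta^{(i-1)},\qquad 1\le i\le n,\\
&\xi_{n+1}=P(\varepsilon\partial)\zeta^{(n)}-g(\xi)\,u(t-\varepsilon).
\end{aligned} \tag{6}$$

The filter starts from rest and has states $\varepsilon^i\zeta^{(i)}$, $0\le i<N$. The highest derivative in the readout has order $n+r=N-1$, so (6) has the form (3)–(4).

*Remark 1 (Implementation):* With $\iota=0$, only the $p$ input samples $u(t_j-\varepsilon)$ are needed, so there is no delay line. Unlike the design in [1], this one relies on smoothness of the input.

### B. Accuracy Analysis

**Theorem 1.** Let $n\ge1$, $N\ge n+1$ and $q=\kappa(N-n-1,N)+1$.

(a) On every class, the observer (5)–(6) is consistent and $\mathcal B(\varepsilon)=O(\varepsilon^q)$.

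(b) There is a class, with polynomial $\Phi$ and $g=1$, on which every consistent observer (3)–(5) with $N$ fast states satisfies $\liminf_{\varepsilon\to0}\varepsilon^{-q}\mathcal B(\varepsilon)>0$.

*Proof:* For a Hurwitz $D$, write $1/D(s)=\sum c_ls^l$. The solution of $D(\varepsilon\partial)\zeta=y$ from rest is the convolution of $y$ with a kernel that decays exponentially on the scale $\varepsilon$. Moving derivatives onto $y$ creates boundary terms that are exponentially small for $t\ge T_0$. Each derivative of $y$ is bounded on a class. Hence Taylor's formula gives, for fixed $i$ and $J$,

$$\zeta^{(i)}(t)=\sum_{l<J}c_l\varepsilon^ly^{(i+l)}(t)+O(\varepsilon^J), \tag{7}$$

uniformly over $t\ge T_0$ and the class. Put $\widetilde W=W-\widehat W$ and $e=\xi_{n+1}-W^{\rm T}\Phi(\xi)$.

For (a), equations (1) and (7) give $P(\varepsilon\partial)\zeta^{(i)}(t)=y^{(i)}(t-\varepsilon)+O(\varepsilon^q)$. This proves consistency, and (2) at time $t-\varepsilon$ gives $e=O(\varepsilon^q)$. For small $\varepsilon$, the function $V=\frac12\widetilde W^{\rm T}\Gamma^{-1}\widetilde W$ therefore satisfies

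$$\dot V\le-\tfrac\lambda2\|\widetilde W\|^2+C\varepsilon^q\|\widetilde W\|,$$

which proves (a). We prove (b) in four steps.

*Step 1: A family of plants.* Let $d=q+r$, $u=0$, and

$$\Phi(x)=[1,x_1,\dots,x_1^d,x_2,\dots,x_n]^{\rm T}.$$

Choose rationally independent $\mu_1,\dots,\mu_n>0$. Put $\mathcal L=\prod_i(\partial+\mu_i)$ and $y_0=\sum_ie^{-\mu_it}$. We use the plants $\mathcal Ly=h(y)$, where $h$ is a small polynomial of degree at most $d$, and their solutions near $y_0$. These solutions are uniformly bounded on $[0,\infty)$ because $\mathcal L$ is exponentially stable.

The functions $e^{-\mu_it}$ are algebraically independent, so the entries of $\Phi$ are linearly independent along $y_0$. Fix $p\ge m$ instants in $[T_0,T]=[1,2]$ that give a stack of full rank. Fix also $t_1'\ne t_1$ such that replacing $t_1$ by $t_1'$ preserves the rank. Choose $K$ and $\lambda$ so that the class contains the whole family with either stack.

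Since $\dot y_0\neq0$, every jet $(y,\dots,y^{(n+d)})(t_1)$ near that of $y_0$ is realized in the family. Indeed, take for $h$ the Taylor polynomial of degree $d$ of $(\mathcal Ly)\circ y^{-1}$ at $y(t_1)$. It depends smoothly on the jet.

*Step 2: The bias controls each record.* Suppose that $\mathcal B(\varepsilon)=o(\varepsilon^q)$ along a sequence. Averaging (5) in time gives

$$\limsup_{t\to\infty}\Big\|\frac{\iota}{t}\int_T^t\Phi(\xi)e\,dt'+\sum_j\Phi(\xi^j)e(t_j)\Big\|\le C\mathcal B.$$

The integral is the same for the two stacks. Subtracting, we get

$$\Phi(\xi(t_1))e(t_1)-\Phi(\xi(t_1'))e(t_1')=O(\mathcal B).$$

The first two entries of $\Phi(\xi)$ are $1$ and $\xi_1$. By consistency, $\xi_1(t_1)-\xi_1(t_1')$ stays away from zero. Therefore, uniformly over the family,

$$|e(t_1)|\le C\mathcal B(\varepsilon). \tag{8}$$

*Step 3: Plants with the same fast state.* Let $D(s)=\det(sI-E)/\det(-E)$, and let $\zeta$ solve $D(\varepsilon\partial)\zeta=y$ from rest. By Cramer's rule, $z(t_1)$ is determined by $(\zeta,\dots,\zeta^{(N-1)})(t_1)$. Now measure time from $t_1$ and define

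$$D(s)e^{st}=\sum_jp_j(t)s^j,\qquad \pi_j(t)=\varepsilon^jp_j(t/\varepsilon)=D(\varepsilon\partial)\frac{t^j}{j!}.$$

Then $\dot\pi_j=\pi_{j-1}$. Fix a small $a>0$. For $N\le j\le n+q$, let $h_j$ realize the jet of $y_0+a\pi_j$, so that

$$h_j\big(y_0(t)+a\pi_j(t)\big)=a\mathcal L\pi_j(t)+O(t^{d+1}). \tag{9}$$

The derivatives of $t^j$ of order less than $N$ vanish at zero. By (7) with $J=n+d+1-i$, the vectors $(\zeta,\dots,\zeta^{(N-1)})(0)$ for this plant and for $y_0$ differ by $O(\varepsilon^{q+1})$.

Add a small vector $\theta$ to the first $N$ entries of the jet. The difference becomes $(I+O(\varepsilon))\theta+O(\varepsilon^{q+1})$ and is continuous in $\theta$. By Brouwer's theorem it vanishes for some $\theta=O(\varepsilon^{q+1})$. This adjustment changes $h_j$ by $O(\varepsilon^{q+1})$.

The adjusted plant and the plant $h=0$ now give exactly the same readout $(\xi,\xi_{n+1})$ at time zero. Subtracting their errors $e$ and using (8), we obtain

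$$h_j(\xi_1)=o(\varepsilon^q). \tag{10}$$

*Step 4: The readout must be a delay.* By consistency, $\xi_1=y_0(t_\varepsilon)$ with $t_\varepsilon\to0$. Put $\mu=\varepsilon+|t_\varepsilon|$, so that $\pi_i(t_\varepsilon)=O(\mu^i)$. Equation (9) gives

$$h_j(\xi_1)=a\pi_{j-n}(t_\varepsilon)+O(\mu^{j-n+1}).$$

With (10), this yields $\pi_i(t_\varepsilon)=o(\mu^i)$ for $r+1\le i\le q$. The leading term of $p_i$ is $t^i/i!$, so $t_\varepsilon/\varepsilon$ is bounded. Let $-\tau$ be a limit point. Then $p_i(-\tau)=0$ for $r+1\le i\le q$, that is,

$$D(s)e^{-\tau s}=P(s)+O(s^{q+1}),\qquad\deg P\le r.$$

If $\tau\le0$, positivity of the coefficients of $D$ gives $p_{r+1}(-\tau)>0$. Hence $\tau>0$ and $\kappa(r,N)\ge q$, a contradiction. ∎

**Corollary 1.** The best exponent satisfies $q\le2N-n$. Equality holds for all $N\ge n+1$ if $n\le3$, and for all sufficiently large $N$ if $n$ is fixed.

*Proof:* The Padé table of the exponential is normal. Thus $\kappa(r,N)\le r+N$, with equality exactly when the Padé denominator

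$$D(s)=\sum_{j=0}^N\frac{(N+r-j)!}{(N+r)!}\binom Nj s^j$$

is Hurwitz. Saff and Varga [10] proved that it is Hurwitz if $N\le r+4$, and also for all large $N$ when $N-r$ is fixed. Here $N-r=n+1$. ∎

*Remark 2 (Recording Current Estimates):* If $\xi_1=y+o(\varepsilon)$, then $\tau=0$ in Step 4. The same argument then limits the exponent to $r+1=N-n$. In particular, the CL-AEO has exponent $1$ for every fixed choice of its gains.

*Remark 3 (Measurement Noise):* Output noise of amplitude $\nu$ changes the readout (6) by $O(\nu\varepsilon^{-n})$ when this quantity is small. Taking $\varepsilon=\nu^{1/(q+n)}$ gives a parameter error $O(\nu^{q/(q+n)})$. For $n=2$ and $N=3$ this is $O(\nu^{2/3})$, whereas the same balance with exponent $1$ gives $O(\nu^{1/3})$.

## IV. Stable Approximation of a Delay

This section solves Problem 2. Of the symbols used above, only $r$, $N$, $D$, $P$, $\kappa$ and $\Pi$ keep their roles. Limits are taken along any sequence with

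$$r/\ln N\to\infty,\qquad \Lambda:=\ln(N/r)\to\infty. \tag{11}$$

We use standard facts on subharmonic functions, capacity and conformal maps from [13], [14].

### A. Filter Design

The map $w=(1-s)/(1+s)$ takes $\overline\Pi\cup\{\infty\}$ onto the closed unit disc. Let $\mathcal P_d$ be the polynomials in $w$ of degree at most $d$, with the maximum norm on that disc. The first lemma turns approximate agreement near $s=0$ into exact agreement of Taylor coefficients. It uses bounded polynomials with a prescribed boundary zero, whose extremal properties were studied in [12].

**Lemma 1.** Fix a piecewise smooth Jordan curve $\mathcal C$ around $0$ in $|s|<1$. Let $k,d\to\infty$ with $k/d\to0$ and $k^2/(d\ln d)\to\infty$. Suppose that $f=f_k$ is analytic on and inside $\mathcal C$, and

$$\ln|f(v)|\le-\frac{k^2}{2d}\Big[\Big(\operatorname{Re}\frac1v\Big)_++2\Big],\qquad v\in\mathcal C.$$

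Then there are $\beta\in\mathcal P_d$ with $\beta=f+O(s^{k+1})$ and $\|\beta\|\to0$.

*Proof:* Let $J=\lceil k^{3/2}d^{-1/2}\rceil$ and $m=k+1+J$. Then $m\sim k$ and $J\gg k^2/d$. With $\xi=s/(1+s)=(1-w)/2$, define

$$Q(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-\xi(1-\cos\psi)\big)^d\cos^{2J}(\psi/2)\,e^{-im\psi}\,d\psi.$$

For $|w|\le1$ and complex $\psi$,

$$|1-\xi(1-\cos\psi)|=|\cos^2(\psi/2)+w\sin^2(\psi/2)|\le\cosh(\operatorname{Im}\psi). \tag{12}$$

Thus $Q\in\mathcal P_d$ and $\|Q\|\le1$. The coefficient of $\xi^j$ is the $m$th Fourier coefficient of a trigonometric polynomial of degree $j+J$. Hence $Q=O(s^{k+1})$.

Let $s$ range over a compact subset of $\overline\Pi\setminus\{0\}$, so that $\operatorname{Re}\xi\ge c$. Near $\psi=0$ the integrand is $e^{d\Psi(\psi)}$, where $\Psi'(0)=-im/d$, $\Psi''(0)=-\xi+o(1)$, and $\Psi'''$ is bounded. There is therefore a saddle point

$$\psi_*=-(1+o(1))\frac{im}{d\xi},\qquad d\Psi(\psi_*)=-(1+o(1))\frac{k^2}{2d\xi}.$$

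By periodicity, move the integration to the horizontal line through $\psi_*$. A small fixed interval around $\psi_*$ contributes $(1+o(1))(2\pi d\xi)^{-1/2}e^{d\Psi(\psi_*)}$ by Laplace's method. Elsewhere $|\cos(\psi/2)|\le1-c$. By (12), the rest is at most $\exp(Ck^2/d-cJ)$, which is negligible. So, uniformly,

$$\ln|Q(s)|=-\frac{k^2}{2d}\Big(1+\operatorname{Re}\frac1s+o(1)\Big).$$

For $v\in\mathcal C$, set $Q_v=Q$ if $\operatorname{Re}v\ge0$, and $Q_v(s)=w^dQ(-s)$ otherwise. In the second case $d\ln|w(v)|\ge cd|\operatorname{Re}v|$, which dominates $(k^2/d)|\operatorname{Re}(1/v)|$. In both cases $Q_v\in\mathcal P_d$, $\|Q_v\|\le1$, $Q_v=O(s^{k+1})$, and

$$\ln|Q_v(v)|\ge-\frac{k^2}{2d}\Big[\Big(\operatorname{Re}\frac1v\Big)_++1+o(1)\Big].$$

Define

$$\beta(s)=\frac1{2\pi i}\oint_{\mathcal C}f(v)\,\frac{Q_v(v)-Q_v(s)}{Q_v(v)\,(w(v)-w(s))}\,dw(v).$$

Then $\beta\in\mathcal P_d$, and Cauchy's formula gives $f-\beta=O(s^{k+1})$. For $|w(s)|=1$, the fraction is at most $3d(1+1/|Q_v(v)|)$ in modulus. This is immediate if $|w(v)-w(s)|\ge1/d$, and follows from Bernstein's inequality otherwise. Hence $\|\beta\|=O(de^{-k^2/(3d)})\to0$. ∎

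**Proposition 1.** Under (11), $\kappa(r,N)^2\ge(1-o(1))\,\pi^2rN/(2\Lambda)$.

*Proof:* Fix $0<\eta\le1/10$. Constants may depend on $\eta$. Put

$$\delta=\eta^3,\qquad \ell=1-\delta,\qquad R=1+3\eta,\qquad\sigma=s+\delta.$$

Let $\Delta=\{|w|<1+\delta/4\}$, and cover it by

$$\Omega_1=\Delta\cap\{|s|<1+2\eta\},\qquad\Omega_2=\Delta\cap\{|s|>1+\eta\}.$$

Since $|w|^2=1-4\operatorname{Re}s/|1+s|^2$, the set $\Omega_1$ lies in the convex set $K=\{|s|\le1+2\eta,\ \operatorname{Re}s\ge-\delta/2\}$.

*Step 1: A denominator with real exponents.* Divide $[-R,R]$ into $J$ equal intervals with midpoints $\omega_j$, and put

$$B_0=\prod_{j=1}^J\frac{\sigma-\ell/J-i\omega_j}{\sigma+\ell/J-i\omega_j}.$$

As $J\to\infty$, $-\ln|B_0|$ tends uniformly on $K$ to $\ell/R$ times the angle subtended at $\sigma$ by $[-iR,iR]$. This angle exceeds $\pi/2$. Fix $J$ such that $-\ln|B_0|\ge\pi\ell/(2R)$ on $K$. Define

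$$M=\Big\lceil\frac{2R\Lambda}{\pi\ell}\Big\rceil,\qquad B=\frac{\sigma-\ell}{\sigma+\ell}B_0^M,\qquad Y=\frac{2\sigma^2}{\sigma^2-\ell^2}\,\frac{B}{1+B}.$$

Then $Y$ is analytic for $\operatorname{Re}\sigma>0$, and $|Y|\le Cr/N$ on $K$.

The rational function $1-Y$ has a simple pole at $s=-1$ with residue $\ell$. Its other poles $s_j$ satisfy $B=-1$, so they lie on $\operatorname{Re}\sigma=0$. On that line $B'/B<0$ and $\sigma^2/(\sigma^2-\ell^2)\ge0$. These poles are thus simple, with positive residues. There are $O(M)$ of them. They have modulus $O(M)$, since $B=1+O(M/|\sigma|)$ for $|\sigma|\ge CM$. Finally, $1-Y\sim(M+1)\ell/s$ at infinity.

Put $H=\lfloor(N-r)/(M+1)\rfloor$, $\tau=H/\ell$ and $b(s)=\tau\int_0^sY$. Integrating the partial fraction expansion gives

$$e^{\tau s-b(s)}=(1+s)^H\prod_j(1-s/s_j)^{m_j},\qquad m_j>0,\quad\sum_jm_j=HM. \tag{13}$$

On $K$ we have $b=O(r/M)=o(r)$.

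*Step 2: The numerator.* Let $a=(1-\eta)\pi r/2$ and

$$\chi(s)=\frac{s}{1+\delta s}-\frac1{s+\delta}=\frac{s-1/s}{1+\delta^2+\delta(s+1/s)}.$$

The real part of $\chi$ is a positive multiple of

$$(|s|^2-1)\big[(1+\delta^2)\operatorname{Re}s+\delta(1+|s|^2)\big].$$

On $K$ it has the sign of $|s|-1$. Hence $e^{-a\chi-b}=O(e^{-cr})$ on $\Omega_1\cap\Omega_2$.

Every bounded analytic function $L$ on $\Omega_1\cap\Omega_2$ splits as $\gamma_2-\gamma_1$, with $\gamma_i$ analytic on $\Omega_i$, linear in $L$, and bounded by $C\sup|L|$. To see this, take a smooth radial cutoff $\vartheta$ that rises from $0$ to $1$ inside $1+\eta<|s|<1+2\eta$. Let $v$ be the Cauchy transform of $L\bar\partial\vartheta$ over $\Omega_1\cap\Omega_2$. Then set $\gamma_1=v-\vartheta L$ and $\gamma_2=v+(1-\vartheta)L$.

Apply this splitting to $L=\ln(1+e^{-a\chi-b-\gamma})$. The map $\gamma\mapsto\gamma_1$ has size and Lipschitz constant $O(e^{-cr})$ on the unit ball of $H^\infty(\Omega_1)$. At its fixed point, $\gamma_1,\gamma_2=o(1)$, and the formulas

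$$U=e^{-b}+e^{a\chi+\gamma_1}\ \text{ on }\Omega_1,\qquad U=e^{a\chi+\gamma_2}\ \text{ on }\Omega_2$$

agree on the overlap. They define an analytic function on $\Delta$. By uniqueness of the fixed point, it is real on the real axis.

The subharmonic functions $a^{-1}\ln|U|$ are uniformly bounded above. They tend to $0$ for $|s|<1$ and to $\operatorname{Re}\chi$ for $|s|>1$, and so converge in $L^1_{\rm loc}(\Delta)$. The zero counting measures of $U$, divided by $a$, therefore tend to $|d\chi|/(2\pi)$ on the arc $\Delta\cap\{|s|=1\}$. On this arc,

$$\chi(e^{i\theta})=\frac{2i\sin\theta}{1+\delta^2+2\delta\cos\theta}$$

moves monotonically within $[-2i,2i]$. Thus the number $r'$ of zeros of $U$ in $|w|\le1+\delta/5$ satisfies $r'\le(2/\pi+o(1))a\le r$.

Let $P_0$ be the monic polynomial in $w$ with these zeros, and put $P=(1+s)^{r'}P_0$. The harmonic function $\ln|P_0/U|$ has $L^1$ norm $O(r)$ on that disc. It is therefore $O(r)$ uniformly on $|w|\le1+\delta/6$.

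*Step 3: Rounding the exponents.* Put $D_0=\prod_j(1-s/s_j)^{\lfloor m_j\rfloor}$ and $f_j=m_j-\lfloor m_j\rfloor$. By (13), $H_0=\sum f_j$ is an integer. Define

$$V=\frac{P_0}{U}\prod_j\Big(\frac{w-w(s_j)}{1-w(s_j)}\Big)^{f_j},$$

where the powers equal $1$ at $w=1$. Near $s=0$, (13) becomes

$$Pe^{\tau s}=(1+s)^{H+H_0+r'}D_0\,V\,(1+f),\qquad f=e^{a\chi+b+\gamma_1}. \tag{14}$$

We have $1+c/M^2\le|w(s_j)|\le C$. So, for a suitable $\delta_1\asymp M^{-2}$, the function $V$ is analytic and satisfies $|\ln|V||\le C(r+M\ln M)$ on $|w|\le1+\delta_1$. Set

$$d_1=\lceil\eta H\rceil,\qquad d=H-d_1,\qquad k=\big\lfloor\sqrt{2(1-2\eta)ad}\big\rfloor.$$

Let $\beta_1\in\mathcal P_{d_1}$ interpolate $V$ at the zeros of $(w-1)^{k+1}w^{d_1-k}$. Hermite's formula on $|w|=1+\delta_1$ gives, on the unit disc,

$$\ln|\beta_1/V-1|\le C\big(r+(M+k)\ln M\big)-cH/M^2.$$

The right side tends to $-\infty$, because $H/M^2\asymp N/\Lambda^3$, $r=Ne^{-\Lambda}$, $k=O(Ne^{-\Lambda/2})$ and $M=O(\ln N)$. Hence $\beta_1$ has no zeros in the closed unit disc, and $\beta_1=V+O(s^{k+1})$.

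*Step 4: Matching the remaining factor.* Let $\mathcal C$ bound the set $\{|s|\le\eta^2,\ \operatorname{Re}s\ge-\delta/10\}\subset\Omega_1$. For $v\in\mathcal C$,

$$-\operatorname{Re}\chi(v)\ge\frac{\operatorname{Re}v+\delta}{|v+\delta|^2}-1\ge\frac{(\operatorname{Re}\frac1v)_++0.9/\eta}{(1+\eta)^2}-1\ge(1-2\eta)\Big[\Big(\operatorname{Re}\frac1v\Big)_++3\Big].$$

Also $b+\gamma_1=o(a)$, $k^2/d\asymp r\gg\ln d$, and $k/d\to0$. Lemma 1 gives $\beta_2\in\mathcal P_d$ with $\beta_2=f+O(s^{k+1})$ and $\|\beta_2\|<1$. Taking real parts of its coefficients preserves both properties. Put

$$D=(1+s)^{H+H_0+r'}D_0\,\beta_1(1+\beta_2).$$

This is a real Hurwitz polynomial of degree $H(M+1)+r'\le N$. By (14), $D=Pe^{\tau s}+O(s^{k+1})$. Its degree exceeds $k$, so it can be raised to $N$ by successively adding sufficiently small leading terms of the same sign. Finally,

$$k^2\sim\frac{(1-\eta)^2(1-2\eta)\ell}{R}\cdot\frac{\pi^2rN}{2\Lambda}.$$

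Letting $\eta\to0$ proves the proposition. ∎

### B. Optimality Analysis

The design places the zeros of $P$ near a semicircle. The next lemma will show that no other arrangement does better.

A Green potential on $\Pi$ is a function

$$G(\sigma)=\int\ln\Big|\frac{\sigma+\bar p}{\sigma-p}\Big|\,d\nu(p),\qquad\nu\ge0,$$

and its mass is $\nu(\Pi)$. For a superharmonic $\varphi\ge0$ on $\Pi$, put

$$\alpha(\varphi)=\operatorname*{ess\,sup}_{x>0}\frac1\pi\int_{\mathbb R}\varphi(x+i\omega)\,d\omega.$$

For the Green kernel, this normalized line integral is $2\min(x,\operatorname{Re}p)$. Letting $x\to0$ shows that a smaller Green potential has no larger mass. Letting $x\to\infty$ shows that

$$\alpha(\varphi)=\lim_{x\to\infty}x\varphi(x) \tag{15}$$

when $\varphi$ is a nonnegative Poisson integral plus the Green potential of a measure with bounded support.

**Lemma 2.** Let $G$ be a Green potential of mass at most $1$, and let $\varphi\ge0$ be superharmonic on $\Pi$. If $\varphi\ge1$ almost everywhere on the set where $G(\sigma)<\frac\pi2\operatorname{Re}\frac1\sigma$, then $\alpha(\varphi)\ge4/\pi$.

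*Proof:* For $Y\subset\Pi$, let $Y^*$ be the closure of the union of $Y$ and its mirror image in the imaginary axis. We first show that, for a domain $Y\subset\Pi$ with $\inf_Y\operatorname{Re}\sigma=0$:

(i) a nonnegative superharmonic function that is at least $1$ on $Y$ has $\alpha\ge\frac4\pi\operatorname{cap}Y^*$;

(ii) a Green potential that is at least $\operatorname{Re}\sigma$ on $Y$ has mass at least $\frac2\pi\operatorname{cap}Y^*$.

Here cap is logarithmic capacity, taken to be infinite for unbounded $Y$.

Take a connected finite union of closed squares in $Y$. Join a leftmost point to the axis by a horizontal segment of length $\delta$, and fill in the holes to obtain $K$. Map $\Pi\setminus K$ conformally onto $\Pi$ by $g(\sigma)=\sigma+O(1)$. By reflection, $g$ maps the exterior of $K^*$ onto the exterior of a segment, whose length must be $4\operatorname{cap}K^*$.

By (15), the harmonic measure of $K$ therefore has $\alpha=\frac4\pi\operatorname{cap}K^*$. Likewise, $\operatorname{Re}(\sigma-g)$, extended by $\operatorname{Re}\sigma$ on $K$, is a Green potential of mass $4\operatorname{cap}K^*/(2\pi)$. For the joining segment alone, both quantities are $O(\delta)$.

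Add the function belonging to the segment to the function in (i) or (ii). By the minimum principle, the sum dominates the function belonging to $K$. Now let the squares exhaust $Y$, so that $\delta\to0$. Capacity is continuous under Hausdorff convergence of continua, and is at least a quarter of their diameter. This proves (i) and (ii).

Assume $\alpha(\varphi)<\infty$, and put $v=\frac\pi2\operatorname{Re}\frac1\sigma-G$. A superharmonic function is approximately continuous wherever it is finite. Hence $\varphi\ge1$ at every point where $v>0$. The mean of $G$ over the disc $|\sigma-x|<x/2$ is bounded independently of $x>0$. So $v>0$ on all but a fraction $O(x)$ of this disc, and $\varphi(x)\ge1-O(x)$.

Fix $\eta\in(0,1)$. Let $X$ be the component of the open set $\{\varphi>1-\eta\}$ that contains an interval $(0,x_0)$. By (i), $X$ is bounded and

$$\alpha(\varphi)\ge(1-\eta)\tfrac4\pi\operatorname{cap}X^*. \tag{16}$$

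Let $O$ be the unbounded component of $\Pi\setminus\overline X$. On $\partial O\cap\Pi$ we have $\varphi\le1-\eta$, so $v\le0$. Thus $v_+$ on $O$, extended by zero, is subharmonic on $\Pi$. As a function of $1/\sigma$, it grows at most linearly, vanishes on the imaginary axis, and is bounded on the positive real axis. The Phragmén–Lindelöf principle in the two quadrants shows that it is bounded, and hence zero.

Inversion preserves Green potentials and their masses. Applying (ii) to $\frac2\pi G$ on $Y=\{1/\sigma:\sigma\in O\}$ gives $\operatorname{cap}Y^*\le1$. But $Y^*$ contains the image of the exterior of $X^*$ under inversion, a domain of conformal radius $1/\operatorname{cap}X^*$ at $0$. The capacity of a compact set is at least the conformal radius of any simply connected domain inside it. Hence $\operatorname{cap}X^*\ge1$. Let $\eta\to0$ in (16). ∎

**Theorem 2.** If $r/\ln N\to\infty$ and $N/r\to\infty$, then

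$$\kappa(r,N)\sim\pi\sqrt{\frac{rN}{2\ln(N/r)}}.$$

Consequently, with $N=n+1+r$ fast states and $\ln n\ll r\ll n$, the best exponent in Problem 1 is asymptotic to $\pi\sqrt{rn/(2\ln(n/r))}$.

*Proof:* Proposition 1 gives the lower bound. If the upper bound fails, then, after decreasing $k$, (1) holds along a subsequence with

$$k^2\sim(1+\delta)\frac{\pi^2rN}{2\Lambda}$$

for a fixed $\delta>0$. In particular $r=o(k)$. Put $F=D'/D$, which maps $\Pi$ into $\Pi$, and $\Theta=F-1-P'/P$.

*Step 1: $F(k\sigma)\to1$ on $\Pi$.* Choose $t>0$ with $t(1+F(t))=k/20$. The Schwarz–Pick lemma gives $F(xt)\le xF(t)$ for $x\ge1$, and $|F(s)|\le2F(t)$ for $|s-t|\le t/2$. Since $|D(s)|\le D(|s|)$, integration yields

$$|De^{-s}|\le D(t)e^{0.4k}\quad(|s|=4t),\qquad |De^{-s}|\ge D(t)e^{-0.1k}\quad(|s-t|\le t/2).$$

By (1), $P$ is the Taylor polynomial of $De^{-s}$ through degree $k$. Cauchy's estimates give $|De^{-s}-P|\le2^{-k}D(t)e^{0.4k}$ for $|s|\le2t$. Hence $Pe^s/D=1+O(e^{-k/6})$ on $|s-t|\le t/2$, and $P$ has no zeros there.

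On $|s-t|\le t/4$, it follows that $t|P'/P|\le4r$ and $t\Theta=o(1)$. Thus $t(F-1)=o(k)$. This forces $t\sim k/40$ and $F\to1$ on that disc. By the theorems of Montel and Vitali, $F(k\sigma)\to1$ locally uniformly on $\Pi$.

*Step 2: The remainder at scale $k$.* Multiply $D$ and $P$ by a constant so that $D(k)=e^k$. Then $k^{-1}\ln|D(k\sigma)|\to\operatorname{Re}\sigma$ locally uniformly on $\Pi$. Since $D$ is Hurwitz, $|D(x+i\omega)|\le|D(x'+i\omega)|$ whenever $|x|\le x'$. Also $|P|\le e^{o(k)}$ on the disc of Step 1. As $\deg P=o(k)$, this bound extends to every disc $|s|\le Ck$. Consequently, $Z=D-Pe^s$ satisfies

$$k^{-1}\ln|Z(k\sigma)|\le|\operatorname{Re}\sigma|+o(1)$$

uniformly on bounded sets.

We compare this with the exponent in Debye's expansion of the modified Bessel function,

$$h(\sigma)=\operatorname{Re}\sqrt{1+\sigma^2}+\ln\Big|\frac{\sigma}{1+\sqrt{1+\sigma^2}}\Big|.$$

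The function $h-\ln|\sigma|$ is harmonic off the slits $\pm i[1,\infty)$. Moreover, $h=0$ on the slits and $h=|\operatorname{Re}\sigma|+O(1/|\sigma|)$ at infinity. Because $Z=O(s^{k+1})$, the difference $k^{-1}\ln|Z(k\sigma)|-h$ is subharmonic off the slits. The maximum principle on large slit discs gives $k^{-1}\ln|Z(k\sigma)|\le h(\sigma)+o(1)$ on bounded sets.

For large $\sigma\in\Pi$, the function $h-\operatorname{Re}\sigma$ is the real part of an odd real power series in $1/\sigma$ with leading term $-1/(2\sigma)$. Since $\Theta=(Z/D)'/(1-Z/D)$, Cauchy's estimate gives

$$\ln|\Theta(k\sigma)|\le-\frac k2\big(1-C|\sigma|^{-2}\big)\operatorname{Re}\frac1\sigma+o(k), \tag{17}$$

locally uniformly for $\sigma\in\Pi$ outside a fixed disc.

*Step 3: Passing to the scale $\rho=k^2/(\pi r)$.* Let $B(s)=\prod(s-p)/(s+\bar p)$, over the zeros $p$ of $P$ in $\Pi$. Partial fractions show that $\Theta B$ is analytic and bounded by $N+1+r\le3N$ on $\operatorname{Re}s\ge1$. Thus $S=\ln(3N/|\Theta B|)$ is nonnegative and superharmonic there.

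Fix a large $R$ and $\theta_0<\pi/2$. By (17), for large $k$,

$$S(1+kRe^{i\theta})\ge\frac{k}{2R}(1-CR^{-2})\cos\theta,\qquad|\theta|\le\theta_0.$$

Consider the bounded harmonic function on $\{\zeta\in\Pi:|\zeta|>1\}$ with boundary values $\cos\theta$ on the arc $|\theta|<\theta_0$ and zero elsewhere. By reflection it equals $c(\theta_0)\operatorname{Re}(1/\zeta)+O(|\zeta|^{-2})$, where $c(\theta_0)\to1$ as $\theta_0\to\pi/2$.

Apply the minimum principle to $S(1+kR\zeta)$, and evaluate at $1+kR\zeta=\rho\sigma$. Since $\rho/k\to\infty$, and $R$ and $\theta_0$ are arbitrary, we get $S(\rho\sigma)\ge(1-o(1))\frac{k^2}{2\rho}\operatorname{Re}\frac1\sigma$. Using $\ln N=o(r)$, we conclude that

$$\frac1r\ln|\Theta(\rho\sigma)|\le G_k(\sigma)-\frac\pi2\operatorname{Re}\frac1\sigma+o(1) \tag{18}$$

locally uniformly on $\Pi$. Here $G_k(\sigma)=-r^{-1}\ln|B(\rho\sigma)|$ is a Green potential of mass at most $1$.

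*Step 4: Counting the poles.* The function

$$\varphi_k(\sigma)=\frac1\Lambda\ln\Big|\frac{1+F(\rho\sigma)}{1-F(\rho\sigma)}\Big|$$

is nonnegative and superharmonic on $\Pi$. Since $F$ is rational and $F(s)\sim N/s$ at infinity, (15) gives

$$\alpha(\varphi_k)=\frac{2N}{\rho\Lambda}\to\frac4{\pi(1+\delta)}.$$

Pass to a subsequence along which $G_k\to G$ and $\varphi_k\to\varphi$ in $L^1_{\rm loc}$ and almost everywhere. Then $G$ is a Green potential of mass at most $1$, and $\varphi\ge0$ is superharmonic. By Fatou's lemma, $\alpha(\varphi)<4/\pi$.

The integral of $|(P'/P)(\rho\sigma)|$ over a compact set is $O(r/\rho)$. Along a further subsequence, $(P'/P)(\rho\sigma)=o(\Lambda r/\rho)$ almost everywhere. At almost every point where $G<\frac\pi2\operatorname{Re}\frac1\sigma$, (18) therefore gives

$$|F(\rho\sigma)-1|\le\Lambda r/\rho+e^{-cr}=e^{-(1+o(1))\Lambda}.$$

Thus $\varphi\ge1$ at these points, contrary to Lemma 2. The last assertion of the theorem follows from Theorem 1, since $N\sim n$. ∎

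*Remark 4 (A Uniform Law):* When $r$ is comparable to $N$, we have $r\le\kappa(r,N)\le2N$. Together with Theorem 2, this shows that $\kappa(r,N)\asymp\sqrt{rN/\ln(2N/r)}$ throughout $C\ln N\le r<N$, for $N\ge2$ and an absolute constant $C$.

## V. Illustrative Example

Take $n=2$ and $N=3$, as in the simulation of [1]. The optimal pair is $P=1$ and $D=1+s+s^2/2+s^3/6$. It is realized by the fast part of the CL-AEO with its input term removed and its gains $[3,3,1]$ replaced by $[3,6,6]$. The readout (6) becomes

$$\xi_1=\widehat x_1-\varepsilon\widehat x_2+\tfrac12\varepsilon^2\widehat x_3,\qquad\xi_2=\widehat x_2-\varepsilon\widehat x_3,\qquad\xi_3=\widehat x_3-g(\xi)u(t-\varepsilon).$$

Its bias is $O(\varepsilon^4)$ on every class. One more fast state raises the best exponent to $6$.

The errors can be computed in closed form when $\Phi(x)=x$, $g=1$, the input produces $y=\cos t$, and the data are recorded in steady state. Identify $W$ with $W_1+iW_2$. The estimate above converges to $-1+(1+W)e^{-i\varepsilon}D(i\varepsilon)$, so its error is at most $|1+W|\varepsilon^4/24$. The CL-AEO has error $3|W|\varepsilon+O(\varepsilon^2)$.

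For $W=-1-1.5i$, the CL-AEO with $\varepsilon=0.001$ has an error of about $5.4\times10^{-3}$. The delayed readout has an error below $4\times10^{-3}$ already at $\varepsilon=0.5$.

## VI. Conclusion

For smooth plants and inputs, the best worst-case accuracy of the observers (3)–(5) is determined by stable rational approximation of a delay. The exponent is $2N-n$ for plants of order at most three. With $r$ additional states and $\ln n\ll r\ll n$, it is asymptotic to $\pi\sqrt{rn/(2\ln(n/r))}$.

The lower bound is a worst case over recording instants. It does not cover nonlinear fast dynamics such as sliding-mode differentiators [6], filters driven by the regressors or by $\widehat W$, or pole patterns that change with $\varepsilon$. Using the delayed readout in the learning controller of [1] would require bounds on the derivatives of the closed-loop input, which are not established here.
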